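# Rothblum's stable marriage system is TDI: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Király and Pap proved that Rothblum's inequalities for the stable matchings of a bipartite graph with strict preferences form a totally dual integral system. We give a short proof of their theorem. Taking prefix sums along the preference lists as variables, we replace the system by difference constraints, each of which is a nonnegative integer combination of the original inequalities. The proof relies only on linear programming duality and on the total unimodularity of the incidence matrix of a digraph.

## 1 Introduction

A bipartite graph with strict preferences always has a stable matching, by the theorem of Gale and Shapley [7]. Vande Vate [13] and Rothblum [10] found linear descriptions of the convex hull of these matchings, and Király and Pap [8] proved that Rothblum's system is totally dual integral (TDI). Their proof starts from a dual solution of a closure problem on the rotation poset. It converts this solution one rotation at a time, and then corrects the result to account for the signs of the multipliers and for the edges that lie in no stable matching. The extension to non-bipartite graphs by Chen, Ding, Hu and Zang [4] builds on this work. Barbato and Lancini [3] use the theorem as an input to show that the system is box-TDI.

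Xiao [14] recently obtained another proof, within a more general theorem on kernels in line multigraphs. That proof, outlined in [14, Section 3.1], has four stages. The polytope is first shown to be integral. A peeling argument then reduces the problem to objectives that are constant on the polytope. These are handled by identities in a prefix graph when the polytope has a strictly positive point. Finally, the coordinates that vanish on the polytope are treated by induction.

The purpose of this note is to derive the theorem of Király and Pap from two short lemmas and one substitution. We form a digraph on the prefix sums of all edges, and *define* an arc to be a pair whose difference is a nonnegative integer combination of Rothblum's inequalities. An integer dual solution for this digraph is then automatically one for Rothblum's system, and it only remains to check that the two linear programs agree. No rotations, lattice properties, peeling or removal of edges are needed, and the integrality of the polytope is a consequence of the argument. We do not reprove the strongly polynomial running time obtained in the journal version of [8].

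Several ingredients come from earlier work. The complementarity property behind Lemma 2.1 is due to Roth, Rothblum and Vande Vate [9] (see also [1]), and its derivation from a quadratic identity appears in [14, Lemma 3.6]. The device for removing a denominator in the same lemma is used for nonnegativity constraints in [14, Lemma 2.9], where it is attributed to [4, Lemma 3.3]. Prefix sums running in opposite directions on the two sides of the graph underlie the rounding method of Teo and Sethuraman [12]. Besides the prefix graph of [14], our digraph is related to the cut model of Fleiner, Frank and Király [6] and to the order polytope representation of Aprile, Cevallos and Faenza [2], both of which are built from the structure of the stable matchings. What we add is the definition of the arcs above and the observation (Lemma 3.1) that they describe the polytope exactly.

Let $G=(U,V;E)$ be a finite simple bipartite graph, and let $D(w)$ be the set of edges at a node $w$. In a *bipartite preference system*, each $D(w)$ carries a linear order $<_w$, where $f<_w e$ means that $f$ is better than $e$ at $w$. For $e=uv$, put
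$$\varphi(e)=\{f: f\le_u e\}\cup\{f: f\le_v e\}.$$
A matching is *stable* if it meets $\varphi(e)$ for every $e\in E$. For $x\in\mathbb R^E$ and $F\subseteq E$ we write $x(F)=\sum_{e\in F}x_e$.

We use two textbook facts; see [11, Chapters 7, 19 and 22]. Let $g_1,\dots,g_m$ be rational affine functions on $\mathbb R^n$, and consider the system $g_1\ge0,\dots,g_m\ge0$. An equation counts as two inequalities.

* **Duality.** If a rational affine function $g$ has a finite minimum $\mu$ over the system, then there are rationals $\lambda_i\ge0$ such that
$$g-\mu=\sum_i\lambda_i g_i\quad\text{on all of }\mathbb R^n.$$
These vectors $\lambda$ are exactly the optimal dual solutions. The system is called *TDI* if $\lambda$ can be chosen integral whenever $g$ is a linear function with integer coefficients and finite minimum.

* **Difference constraints.** If each row of the coefficient matrix has at most one $+1$, at most one $-1$, and no other nonzero entry, then the matrix is totally unimodular. Hence the system is TDI, whatever its constant terms are.

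## 2 Slacks

The *slacks* of a bipartite preference system are the following affine functions of $x\in\mathbb R^E$:
$$x_e,\qquad d_w=1-x(D(w)),\qquad s_e=x(\varphi(e))-1\qquad (e\in E,\ w\in U\cup V).$$
Rothblum's system says that all slacks are nonnegative. Let $P$ be the polytope that it defines. We may assume that $P\neq\emptyset$: this holds by [7], and an infeasible system would be trivially TDI.

Let $S$ be the set of nonnegative integer combinations of slacks. Its members are regarded as functions on all of $\mathbb R^E$. They are nonnegative on $P$, and $S$ is closed under addition. Total dual integrality is the statement that
$$cx-\min_{\xi\in P}c\xi\ \in\ S\qquad\text{for every }c\in\mathbb Z^E. \tag{1}$$

**Lemma 2.1.** *For every edge $e$, we have $-x_e\in S$ or $-s_e\in S$.*

*Proof.* For two distinct edges $e,f$ with a common endnode, exactly one of $f\in\varphi(e)$ and $e\in\varphi(f)$ holds. Expanding the squares therefore gives $\sum_w x(D(w))^2=2\sum_e x_e\,x(\varphi(e))$. Since also $\sum_w x(D(w))=2\sum_e x_e$, we get
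$$2\sum_{e\in E}x_es_e+\sum_{w\in U\cup V}x(D(w))\,d_w=0. \tag{2}$$
All terms are nonnegative on $P$, so $x_es_e=0$ on $P$ for every $e$. One of the two factors must vanish on the whole of $P$: if each were positive at some point of $P$, both would be positive at the midpoint of these points.

Call this factor $g$. The minimum of $-g$ over $P$ is $0$, so by duality $-g$ is a nonnegative rational combination of slacks. Thus $-kg\in S$ for some integer $k\ge1$. As $g$ is itself a slack,
$$-g=-kg+(k-1)g\in S. \qquad\square$$

## 3 Polyhedral results

### 3.1 Variables on prefix sums

For an edge $e=uv$ with $u\in U$ and $v\in V$, define four affine functions:
$$
\begin{aligned}
a_e^-&=x(\{f:f<_u e\}), &\qquad a_e^+&=x(\{f:f\le_u e\}),\\
b_e^-&=1-x(\{f:f\le_v e\}), &\qquad b_e^+&=1-x(\{f:f<_v e\}).
\end{aligned}
$$
They form a parallelogram with sides $x_e$ and $s_e$:
$$a_e^+-a_e^-=b_e^+-b_e^-=x_e,\qquad a_e^--b_e^-=a_e^+-b_e^+=s_e. \tag{3}$$

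Let $H$ be the set consisting of all these functions and the constant functions $\mathbf 0$ and $\mathbf 1$; equal functions are the same element of $H$. Every slack is a difference of two elements of $H$. For $x_e$ and $s_e$ this is (3). For $d_w$, let $e$ be the worst edge at $w$. Then $d_w=\mathbf 1-a_e^+$ if $w\in U$, and $d_w=b_e^--\mathbf 0$ if $w\in V$. For an isolated node, $d_w=\mathbf 1-\mathbf 0$.

Define a digraph on $H$ with arc set
$$A=\{(p,q): p,q\in H,\ p\ne q,\ q-p\in S\},$$
and consider the following difference constraints on $z\in\mathbb R^H$:
$$z(\mathbf 0)=0,\qquad z(\mathbf 1)=1,\qquad z(q)-z(p)\ge0\quad\text{for }(p,q)\in A. \tag{4}$$

**Lemma 3.1.** *A vector $z\in\mathbb R^H$ satisfies (4) if and only if there is a point $\xi\in P$ such that $z(h)=h(\xi)$ for all $h\in H$.*

*Proof.* The "if" part holds because the members of $S$ are nonnegative on $P$.

Conversely, let $z$ satisfy (4), and let $e\in E$. If $-x_e\in S$, then (3) gives arcs in both directions between $a_e^-$ and $a_e^+$, and between $b_e^-$ and $b_e^+$. Hence $z(a_e^-)=z(a_e^+)$ and $z(b_e^-)=z(b_e^+)$. Otherwise $-s_e\in S$ by Lemma 2.1, and in the same way $z(a_e^-)=z(b_e^-)$ and $z(a_e^+)=z(b_e^+)$. In either case we can define
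$$\xi_e:=z(a_e^+)-z(a_e^-)=z(b_e^+)-z(b_e^-).$$

By (3), the quantity $z(h)-h(\xi)$ does not change in a step $a_e^-\to a_e^+$ or $b_e^+\to b_e^-$. It is zero at $\mathbf 0$ and at $\mathbf 1$. Every element of $H$ is reached from $\mathbf 0$ or $\mathbf 1$ by such steps, by going through a preference list from its best edge onwards. Hence $z(h)=h(\xi)$ for all $h\in H$.

Finally, each slack equals $q-p$ for some $(p,q)\in A$, so its value at $\xi$ is $z(q)-z(p)\ge0$. Thus $\xi\in P$. $\square$

### 3.2 Variables on the edges

**Theorem 3.2** (Király and Pap [8]). *For every bipartite preference system, Rothblum's system*
$$
\begin{aligned}
x_e&\ge0 &&(e\in E),\\
x(D(w))&\le1 &&(w\in U\cup V),\\
x(\varphi(e))&\ge1 &&(e\in E)
\end{aligned} \tag{5}
$$
*is totally dual integral.*

*Proof.* Let $c\in\mathbb Z^E$ and $\mu=\min_{\xi\in P}c\xi$. By Lemma 3.1 and (3), the integer linear function $\sum_e c_e\bigl(z(a_e^+)-z(a_e^-)\bigr)$ has minimum $\mu$ over (4). The system (4) consists of difference constraints, so it is TDI. Hence there are integers $\lambda_{pq}\ge0$ and $\alpha,\beta$ such that, for all $z\in\mathbb R^H$,
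$$\sum_{e\in E}c_e\bigl(z(a_e^+)-z(a_e^-)\bigr)-\mu=\sum_{(p,q)\in A}\lambda_{pq}\bigl(z(q)-z(p)\bigr)+\alpha z(\mathbf 0)+\beta\bigl(z(\mathbf 1)-1\bigr).$$
Substituting $z(h)=h(x)$ for an arbitrary $x\in\mathbb R^E$ gives
$$cx-\mu=\sum_{(p,q)\in A}\lambda_{pq}\,(q-p).$$
Each $q-p$ on the right belongs to $S$ by the definition of $A$. This proves (1). $\square$

### 3.3 Consequences

The proof of the main theorem is now complete. We add a few known results that follow with little further work.

By the theorem of Edmonds and Giles [5], a polytope defined by a TDI system with integer right-hand sides has integer vertices. The integer points of $P$ are the incidence vectors of the stable matchings, so $P$ is their convex hull. This is Rothblum's theorem [10].

**Corollary 3.3** ([3]). *The system (5) is box-TDI, that is, it stays TDI when rational lower and upper bounds on any of the variables are added.*

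*Proof.* Keep $S$, $H$ and $A$ as they are. For each bound on $x_e$, add the same bound on $z(a_e^+)-z(a_e^-)$ to (4). The result is again a system of difference constraints, and by Lemma 3.1 the two enlarged programs have the same optimum. The substitution in the proof of Theorem 3.2 now writes $cx-\mu$ as a member of $S$ plus a nonnegative integer combination of the slacks of the added bounds. $\square$

The auxiliary theorem from which Király and Pap start can also be recovered. Let $E_{st}$ be the union of all stable matchings.

**Corollary 3.4** ([8]). *The system*
$$x\ge0,\qquad x(\varphi(e)\cap E_{st})\ge1\ \ (e\in E\setminus E_{st}),\qquad x(\varphi(e)\cap E_{st})=1\ \ (e\in E_{st})$$
*in the variables $x\in\mathbb R^{E_{st}}$ is TDI, and it defines the convex hull of the stable matchings.*

*Proof.* For $e\in E_{st}$ we have $-x_e\notin S$, so $s_e$ vanishes on $P$ by Lemma 2.1. Thus every stable matching satisfies the system.

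Let $\xi\in P$ be the average of all stable matchings; its support is $E_{st}$. Suppose that $D(w)\cap E_{st}$ is nonempty, and let $e$ be its worst edge at $w$. By (2), $\xi(D(w))=1=\xi(\varphi(e))$, so the inclusion $D(w)\cap E_{st}\subseteq\varphi(e)\cap E_{st}$ is an equality. Hence $d_w=-s_e$ on $\mathbb R^{E_{st}}$.

Given $c\in\mathbb Z^{E_{st}}$, extend it by zeros and write $cx-\mu$ as a nonnegative integer combination of slacks. Evaluating at an optimal stable matching shows that $d_w$ has coefficient $0$ whenever $D(w)\cap E_{st}=\emptyset$. Restrict the identity to $\mathbb R^{E_{st}}$ and replace each remaining $d_w$ by the corresponding $-s_e$. This gives an integer dual solution of value $\mu$, which is optimal since a stable matching has cost $\mu$. As every integer objective attains its minimum at a stable matching, the system defines their convex hull. $\square$

**Remark 3.5.** Theorem 3.2 also holds when $G$ has parallel edges, as shown in [14, Corollary 4.2], and our proof covers this case. Let $B_e$ be the set of edges that are better than $e$ at both of its ends, and put $\tilde s_e=s_e+x(B_e)$. If $B_e\ne\emptyset$, let $f$ be its best member at one end of $e$. Then $B_f=\emptyset$ and $\varphi(f)\subseteq\varphi(e)$, so $s_e=\tilde s_f+x(\varphi(e)\setminus\varphi(f))$. Replacing every $s_e$ by $\tilde s_e$ therefore changes neither $S$ nor $P$. The identities (2) and (3) hold for the $\tilde s_e$, and the rest of the proof is unchanged.
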